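# The Exact Price of Unknown Error Correlation in Kernel Regression on the Circle with a Given Smoothness Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a nonparametric regression estimator is difficult when the errors are correlated, and the guarantees for the usual procedures restrict the correlation in some way. We ask how much must be lost if the smoothness class of the regression function, including its radius, is given and nothing is known about the correlation. The benchmark is the worst-case mean squared error of the best linear estimator that knows the covariance.

For an odd number of equally spaced points on the circle, we construct one explicit estimator whose worst-case error is at most twice the benchmark for every stationary Gaussian error process, and at most four times the benchmark for every covariance stationary one. Both bounds are nonasymptotic. For periodic Sobolev classes the estimator is a kernel smoother whose bandwidth solves one monotone equation, and no estimator can improve either constant as the sample size grows.

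The factor four extends to arbitrary designs and covariances when the comparison is with smoothers that are diagonal in the axes of the class, such as least squares support vector machines. On an interval, for the second order Sobolev class, we obtain the asymptotic factor 7/4 against all linear estimators under monotonicity or power law conditions on the correlation.

**Keywords:** nonparametric regression, correlated errors, bandwidth choice, minimax risk, oracle inequality, long-range dependence

## 1. Introduction

Consider observations

$$Y_i=m(x_i)+e_i,\qquad i=1,\dots,n,\tag{1}$$

at fixed design points. We identify $m$ with its vector of values and write $\|y\|^2=n^{-1}\sum_i|y_i|^2$. The regression function belongs to a given class $\mathcal F$. The worst-case risk of an estimator $\tilde m$ under the error law $\mathsf P$ is

$$R(\tilde m,\mathsf P)=\sup_{m\in\mathcal F}\mathbf E\|\tilde m-m\|^2 .$$

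If the errors have mean zero and covariance matrix $\Sigma$, a linear estimator $SY$ has worst-case risk

$$R(S,\Sigma)=B(S)^2+\frac1n\operatorname{tr}(S\Sigma S^T),\qquad B(S)=\sup_{m\in\mathcal F}\|Sm-m\|.$$

Our benchmark is $R_{\rm lin}(\Sigma)=\inf_SR(S,\Sigma)$, where the infimum is over all $n\times n$ matrices. It is the risk of an oracle who knows $\Sigma$ and may use any kernel, any bandwidth and any form of prewhitening. Our exact results concern the following model, which removes boundary effects in the customary way (compare Rice, 1984).

**Definition 1 (Circular Model)** *In the circular model $n=2N+1$, $x_i=i/n$, $\mathbf E[e_i]=0$, and $\mathbf{Cov}[e_i,e_j]$ depends only on $i-j$ modulo $n$.*

No decay of the correlation is required. It may be of short or long range, negative or seasonal, and it may change with $n$.

Correlation misleads standard bandwidth selectors (Altman, 1990; Hart, 1991; Opsomer, Wang & Yang, 2001). Chu & Marron (1991) leave out blocks of observations. Kim et al. (2009) and De Brabanter et al. (2011, 2018) use kernels with $K(0)=0$, which remove the leading effect of short-range correlation from cross-validation without a model for it. Liu & Kong (2025) extend this approach to slower decay. Hall, Lahiri & Polzehl (1995) cover long-range dependence, given a suitable block length or leave-out number. Other approaches use level-dependent thresholds (Johnstone & Silverman, 1997), joint estimation of the mean and autocovariance (Krivobokova et al., 2018), or penalties that depend on the covariance and are calibrated from the data (Caron, Dedecker & Michel, 2021; Caron Parte, Dedecker & Michel, 2026).

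De Brabanter et al. (2011) aim to smooth with no prior knowledge of the correlation. We take this aim literally and study

$$\kappa_n=\inf_{\tilde m}\ \sup_{\mathsf P}\ \frac{R(\tilde m,\mathsf P)}{R_{\rm lin}(\Sigma_{\mathsf P})}.\tag{2}$$

The infimum is over all estimators, and the supremum is over all error laws in the circular model with $\Sigma_{\mathsf P}\ne0$. Let $\kappa_n^G$ be the same quantity for Gaussian laws. Our main result is that, for every periodic Sobolev class,

$$\kappa_n^G\le2,\qquad \kappa_n\le4,\qquad \lim_{n\to\infty}\kappa_n^G=2,\qquad \lim_{n\to\infty}\kappa_n=4 .$$

One estimator attains both upper bounds, and it never estimates the correlation. It needs the radius of the class, and we show that this cannot be avoided. In white noise, by contrast, ignorance of the smoothness is asymptotically free (Efromovich & Pinsker, 1984).

Several ingredients have precedents. The linear minimax theory is due to Pinsker (1980), Speckman (1985) and Donoho, Liu & MacGibbon (1990). Robust Wiener filtering treats uncertain spectra (Kassam & Poor, 1985), and Eldar & Merhav (2005) use a risk ratio to design linear filters. In inverse problems, rules that use neither the noise level nor other prior information fail in the worst case (Bakushinskii, 1984). Replacing the noise level by a bound on the solution goes back to Ivanov (1962). His constrained least squares method does not keep the ratio in (2) bounded (Proposition 4). To our knowledge, the estimator below and the two exact constants are new.

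## 2. Problems With Unknown Correlation

We first describe the classes and the oracle. We then show that good tuning of a standard smoother is not enough.

**Definition 2 (Smoothness Class)** *Let $P_0,\dots,P_N$ be mutually orthogonal projections that sum to the identity. Let $\mathcal U\subset[0,\infty)^N$ be nonempty, compact and convex, and suppose that $0\le u'\le u\in\mathcal U$ coordinatewise implies $u'\in\mathcal U$. The class is*

$$\mathcal F=\{m:(\|P_km\|^2)_{k=1}^N\in\mathcal U\}.$$

*It is an ellipsoid if $\mathcal U=\{u\ge0:\sum_ka_k^2u_k\le L^2\}$ with all $a_k>0$. A spectral smoother is a matrix $S=P_0+\sum_{k\ge1}p_kP_k$ with real $p_k$.*

In the circular model, $P_k$ always denotes the projection onto the span of $\cos(2\pi kx)$ and $\sin(2\pi kx)$. There are three main examples.

**(E1) Periodic Sobolev class.** For an integer $s\ge1$, the periodic functions with $\int_0^1(m^{(s)})^2\le L^2$ form an ellipsoid on the circular design, with

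$$a_k^{-2}=\sum_{j\in\mathbb Z}(2\pi|k+jn|)^{-2s}.$$

The $a_k$ increase and are of order $k^s$. Moreover, $a_k/(2\pi k)^s\to1$ uniformly over $k\le K$ when $K=o(n)$.

**(E2) Positive definite kernels.** Take distinct design points in any dimension and a strictly positive definite kernel. The functions $f+b$, with $b$ constant and $f$ of reproducing kernel norm at most $L$, form an ellipsoid. Here $P_0$ projects onto the constants and $a_k^2=n/\lambda_k$, where the $\lambda_k$ are the positive eigenvalues of the centered kernel matrix. The least squares support vector machine (LS-SVM; Suykens et al., 2002) with regularization parameter $\gamma$ is the spectral smoother with $p_k=\lambda_k/(\lambda_k+1/\gamma)$.

**(E3) Sobolev class on an interval.** For $x_i=i/n$, the functions with $\int_0^1(m'')^2\le L^2$ form the ellipsoid $\|Am\|\le L$, where $A$ is positive semidefinite and

$$A^2=n^4D^TH^{-1}D.\tag{3}$$

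Here $D$ is the $(n-2)\times n$ second difference matrix, and $H$ is tridiagonal with entries $1/6,2/3,1/6$ (Green & Silverman, 1994, Chapter 2). The $P_k$ are the eigenprojections of $A$.

The next lemma is classical (Pinsker, 1980; Donoho, Liu & MacGibbon, 1990). Throughout, $V_k=\mathbf E\|P_ke\|^2$ and $0/0=0$.

**Lemma 3** *In the circular model,*

$$R_{\rm lin}(\Sigma)=V_0+\max_{u\in\mathcal U}\sum_{k=1}^N\frac{u_kV_k}{u_k+V_k},\tag{4}$$

*and a spectral smoother attains this risk. For Gaussian errors, every estimator has worst-case risk at least $\frac45R_{\rm lin}(\Sigma)$.*

Proof: see Appendix A. ■

**Proposition 4** *In (E1), consider the periodic smoothing spline $p_k=1/(1+\lambda a_k^2)$, with $\lambda\in[0,\infty]$ any function of the data. There are Gaussian errors of unit variance in the circular model for which its worst-case risk is at least $cn^{2s/3}R_{\rm lin}(\Sigma)$ for large $n$, where $c>0$ depends only on $s$ and $L$.*

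Proof: see Appendix A. ■

This covers cross-validation of every kind, and also least squares constrained to $\mathcal F$. A bounded ratio in (2) therefore depends on the form of the smoother as well as on its tuning.

## 3. Kernel Regression With No Information About the Correlation

We define the estimator, bound its error first for arbitrary and then for Gaussian errors, and show that both bounds are best possible.

### 3.1 The Estimator

Let $Z_k=\|P_kY\|^2$. In the circular model this is the periodogram. Choose $w\in[0,1]^N$ to

$$\text{minimize }\ \sum_{k=1}^N(1-w_k)^2Z_k\quad\text{subject to}\quad(w_kZ_k)_{k=1}^N\in\mathcal U,\tag{5}$$

and set

$$\hat m=P_0Y+\sum_{k=1}^Nw_kP_kY .$$

The objective is the residual sum of squares. Constrained least squares would restrict $w_k^2Z_k$, whereas (5) restricts $w_kZ_k$.

**Lemma 5** *The weights $w_k$ with $Z_k>0$ are unique, and hence so is $\hat m$. Moreover:*

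*(i) The remaining weights can be chosen so that*

$$\sum_{k=1}^N(1-w_k)(u_k-w_kZ_k)\le0\qquad\text{for all }u\in\mathcal U.\tag{6}$$

*(ii) As functions of $Z_k>0$, with the other coordinates fixed, $w_k$ is nonincreasing and $w_kZ_k$ is nondecreasing.*

*(iii) For an ellipsoid, $\hat m$ is given by Algorithm 1.*

Proof: see Appendix B. ■

---

**Algorithm 1** Correlation-Free Smoothing for an Ellipsoid

1. Compute $Z_k=\|P_kY\|^2$ for $k=1,\dots,N$.
2. Find the smallest $t\ge0$ such that $\sum_ka_k^2(1-ta_k^2)_+Z_k\le L^2$.
3. Return $\hat m=P_0Y+\sum_k(1-ta_k^2)_+P_kY$.

---

In (E1) this is a circular kernel smoother with bandwidth $t^{1/(2s)}$. Up to aliasing, the Fourier transform of its kernel is $(1-|\omega|^{2s})_+$. The oracle uses Pinsker's kernel $(1-|\omega|^s)_+$, of half that order.

### 3.2 No Distributional Constraint

The first bound is deterministic. The errors need not be stationary, centered or even random.

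**Theorem 6** *For any class in Definition 2, any $m\in\mathcal F$ and any $e\in\mathbb R^n$,*

$$\|\hat m-m\|\le\inf_{S\ \rm spectral}\big\{\|SY-m\|+B(S)\big\}.\tag{7}$$

*Consequently, for errors with mean zero and any covariance matrix $\Sigma$,*

$$R(\hat m,\mathsf P)\le4\inf_{S\ \rm spectral}R(S,\Sigma).$$

*In the circular model, $R(\hat m,\mathsf P)\le4R_{\rm lin}(\Sigma)$.*

Proof: see Appendix C. ■

De Brabanter et al. (2011) observe that kernels with $K(0)=0$ cannot be used directly in an LS-SVM, because they are not positive definite. No such obstacle arises here. In (E2), Algorithm 1 uses the given positive definite kernel. Its worst-case risk is within a factor four of the best tuned LS-SVM with that kernel, for every design and every covariance.

### 3.3 Gaussian Errors

For Gaussian errors the constant can be halved. The difficulty is that $w_k$ depends on the observation that it multiplies. A few frequencies may carry all of the noise, so no law of large numbers is available. The following inequality controls this dependence one frequency at a time.

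**Lemma 7** *Let $y=\theta+\xi$, where $\theta\in\mathbb R^2$ and $\xi\sim N(0,\frac V2I_2)$ with $V>0$, and let $Z=|y|^2$. Let $w=w(Z)\in[0,1]$ be nonincreasing, with $Zw(Z)$ nondecreasing. Then, with $U=\mathbf E[wZ]$,*

$$\mathbf E\big[3w|\xi|^2-|wy-\theta|^2\big]\le\frac{4UV}{U+V}.\tag{8}$$

Proof: see Appendix D. ■

**Theorem 8** *In the circular model with Gaussian errors, for every odd $n$, every covariance and every class in Definition 2,*

$$R(\hat m,\mathsf P)\le2R_{\rm lin}(\Sigma)\le\frac52\inf_{\tilde m}R(\tilde m,\mathsf P).$$

Proof: see Appendix D. ■

**Remark 9** *The proof uses only that $P_0$ has rank one, that the other projections have rank two, and that $\Sigma$ is a linear combination of them. Theorem 8 therefore also holds for stationary Gaussian fields on periodic lattices with odd side lengths, in any dimension and with anisotropic classes.*

### 3.4 The Price Cannot Be Lowered

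Consider (E1) with $s$ fixed. Write $\mathcal F(L)$ for the class and $r_n=n^{-2s/(2s+1)}$ for its minimax rate in white noise. Limits are taken along odd $n$.

**Theorem 10** *Let $L'\ge L>0$. Suppose that the estimators $\tilde m_n$ have worst-case risk $O(r_n)$ on $\mathcal F(L')$ under i.i.d. standard normal errors. Let $\varepsilon>0$, and compute $R$ and $R_{\rm lin}$ on $\mathcal F(L)$.*

*(i) There are $M<\infty$ and Gaussian laws $\mathsf P_n$ in the circular model, with $I\preceq\Sigma_n\preceq MI$, such that*

$$\liminf_{n\to\infty}\frac{R(\tilde m_n,\mathsf P_n)}{R_{\rm lin}(\Sigma_n)}\ge1+\Big(\frac{L'}L\Big)^2-\varepsilon .$$

*(ii) There are laws $\mathsf P_n$ in the circular model for which this lower limit is at least $4-\varepsilon$.*

Proof: see Appendix E. ■

**Corollary 11** *In (E1), $\kappa_n^G\le2$ and $\kappa_n\le4$ for every odd $n$. Moreover, $\kappa_n^G\to2$ and $\kappa_n\to4$.*

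Proof: see Appendix E. ■

The factor two already arises for spectra that are bounded above and below. Letting $L'\to\infty$ in part (i) shows that no estimator can keep the ratio bounded simultaneously for all radii. An upper bound on the radius suffices, however. By (4) and Theorem 8, running Algorithm 1 with $L'$ in place of $L$ gives a Gaussian ratio of at most $2(L'/L)^2$.

## 4. Errors and Functions That Are Not Periodic

Outside the circular model, the best linear estimator need not be spectral. For many stationary error models on an interval we can still compare $\hat m$ with all linear estimators, and Gaussianity is not needed.

**Theorem 12** *Consider (E3). For each $n$, let the errors be a segment of a covariance stationary sequence with mean zero and fixed variance $\sigma^2>0$. The autocovariance $\gamma_k$ may depend on $n$. Assume that $\mathbf{Var}[n^{-1}\sum_ie_i]\to0$ and that one of the following conditions holds for all $n$:*

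*(C1) $\gamma_k$ is nonincreasing in $k\ge0$;*

*(C2) there is a spectral density that is nonincreasing on $(0,\pi]$;*

*(C3) there is a spectral density $f$, not depending on $n$, with $f(\lambda)\sim c\lambda^{\delta-1}$ as $\lambda\downarrow0$ for some $c>0$ and $0<\delta\le1$.*

*Then Algorithm 1 satisfies*

$$\limsup_{n\to\infty}\frac{R(\hat m,\mathsf P_n)}{R_{\rm lin}(\Sigma_n)}\le\frac74 .$$

Proof: see Appendix F. ■

Condition (C3) includes every fixed absolutely summable autocovariance with positive long-run variance. It also includes the usual fractional long memory models, under which the optimal rate is slower (Hall & Hart, 1990). Condition (C1) includes $\operatorname{corr}(e_i,e_j)=\exp(-\alpha_n|x_i-x_j|)$ with $\alpha_n\to\infty$ at any speed. The estimator is the same in all these cases.

## 5. Conclusion

For a given periodic Sobolev class in the circular model, complete ignorance of the correlation asymptotically costs exactly a factor two against the best linear oracle under Gaussian errors. It costs exactly a factor four under covariance stationarity alone. One explicit estimator attains both bounds at every odd sample size.

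Two constants are not determined here. Against an oracle who may also use nonlinear estimators, we locate the asymptotic Gaussian price only between 2 and 5/2. We also do not claim that the constant 7/4 in Theorem 12 is sharp.

## Appendix A. Proofs of Lemma 3 and Proposition 4

**Lemma 3.** The matrix $\Sigma$ acts as a scalar on the range of each $P_k$. Fix $u\in\mathcal U$. Draw the components of $m$ independently, with $P_km$ uniform on the circle $\|P_km\|^2=u_k$ and $P_0m=\pm c$ with equal probabilities. The best linear predictor of $m$ from $Y$ has mean squared error

$$\frac{c^2V_0}{c^2+V_0}+\sum_k\frac{u_kV_k}{u_k+V_k}.$$

Letting $c\to\infty$ gives the lower bound in (4).

A spectral smoother has worst-case risk $V_0+\max_u\sum_k\{(1-p_k)^2u_k+p_k^2V_k\}$. The sum is convex in $p\in[0,1]^N$ and affine in $u$, so the minimax theorem gives equality in (4).

For a normal mean in $[-\tau,\tau]$ with noise variance $\nu^2$, the minimax risk is at least $\frac45\tau^2\nu^2/(\tau^2+\nu^2)$ (Donoho, Liu & MacGibbon, 1990). Apply this to the two orthonormal coordinates of each $P_km$, with $\tau^2=u_k/2$ and $\nu^2=V_k/2$. The resulting rectangle lies in $\mathcal F$, and minimax risks add over independent coordinates. The unrestricted coordinate contributes $V_0$. Maximizing over $u$ completes the proof.

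**Proposition 4.** Let $V_N=1$ and let all other $V_k$ vanish. The smoother $I-P_N$ shows that $R_{\rm lin}\le L^2/a_N^2=O(n^{-2s})$.

Take $k=\lfloor n^{2/3}\rfloor$ and $m=P_km$ with $\|m\|^2=L^2/a_k^2$. If $\lambda a_k^2\ge1$, the loss is at least $L^2/(4a_k^2)$. Otherwise $p_N\ge a_k^2/(2a_N^2)$, and the loss is at least $\|e\|^2a_k^4/(4a_N^4)$. In both cases it is at least $cn^{-4s/3}\min(1,\|e\|^2)$. Since $\|e\|^2$ is standard exponential, the result follows.

## Appendix B. Proof of Lemma 5

The feasible set in (5) is compact and convex. The objective is strictly convex in the weights with $Z_k>0$, which gives their uniqueness. By convexity, any feasible $w$ satisfying (6) is a minimizer.

(i) Suppose first that all $Z_k>0$, and minimize $\sum_k(Z_k-u_k)^2/Z_k$ over $\mathcal U$. Replacing $u_k$ by $\min(u_k,Z_k)$ preserves membership of $\mathcal U$. Hence the minimizer has the form $w_kZ_k$ with $w\in[0,1]^N$, and its first order condition is (6). In general, apply this to $Z_k+\varepsilon$ and take a limit point of the weights as $\varepsilon\downarrow0$. Feasibility and (6) pass to the limit.

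(ii) Let $Z$ and $Z'$ differ only in coordinate $k$, with $Z_k'>Z_k>0$, and let $w,w'$ be their weights. Apply (6) for each of them at the feasible point of the other, and add. This gives

$$\sum_j(w_j'-w_j)(w_j'Z_j'-w_jZ_j)\le0 .$$

The terms with $j\ne k$ are nonnegative, so the $k$th term is nonpositive. This excludes $w_k'>w_k$. It also forces $w_k'Z_k'\ge w_kZ_k$ when $w_k'<w_k$, and that inequality is immediate when $w_k'=w_k$.

(iii) The weights in Algorithm 1 are feasible, and the constraint is an equality if $t>0$. For $u\in\mathcal U$,

$$\sum_k(1-w_k)u_k\le tL^2=t\sum_ka_k^2w_kZ_k=\sum_k(1-w_k)w_kZ_k .$$

This is (6).

## Appendix C. Proof of Theorem 6

For vectors $y,\theta$ in an inner product space and real $w$,

$$\|wy-\theta\|^2=w\|y-\theta\|^2+(1-w)\big(\|\theta\|^2-w\|y\|^2\big).\tag{9}$$

Apply this with $y=P_kY$ and $\theta=P_km$, and sum over $k\ge1$. By (6) with $u_k=\|P_km\|^2$,

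$$\sum_{k=1}^N\|w_kP_kY-P_km\|^2\le\sum_{k=1}^Nw_k\|P_ke\|^2 .\tag{10}$$

Thus $\|\hat m-m\|\le\|W^{1/2}e\|$, where $W=P_0+\sum_kw_kP_k$ satisfies $0\preceq W\preceq I$.

For a spectral smoother $S$, write $e=(SY-m)+(I-S)Y$. Feasibility in (5) gives

$$\|W^{1/2}(I-S)Y\|^2=\sum_{k=1}^N(1-p_k)^2w_kZ_k\le B(S)^2 .$$

The triangle inequality proves (7). For mean zero errors, Minkowski's inequality now yields

$$R(\hat m,\mathsf P)^{1/2}\le R(S,\Sigma)^{1/2}+B(S)\le2R(S,\Sigma)^{1/2}.\tag{11}$$

The last assertion follows from Lemma 3.

## Appendix D. Proofs of Lemma 7 and Theorem 8

**Lemma 7.** Put $T=|\theta|^2$, $G=\theta^Ty$ and $v=1-w$. Then $|\xi|^2=Z+T-2G$, $\mathbf E[G]=T$ and $\mathbf E[Z]=T+V$. Let $J$ be the left-hand side of (8). By (9),

$$J=\mathbf E\big[2w|\xi|^2+v(wZ-T)\big].\tag{12}$$

We distinguish three cases.

*Case $U\ge7V$.* Directly from (8), $J\le3V\le4UV/(U+V)$.

*Case $V\le U\le7V$.* The integrand in (12) equals

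$$2|\xi|^2+4vG-3vT-v(1+v)Z .$$

We have $G\le\sqrt{TZ}$ and $(3v+\frac14)(v+\frac34)-4v=3(v-\frac14)^2\ge0$. The arithmetic-geometric mean inequality therefore gives

$$4vG\le(3v+\tfrac14)T+v(v+\tfrac34)Z .$$

Since $\mathbf E[vZ]=T+V-U$,

$$J\le2V+\tfrac14(U-V)\le2V+\frac{2V}{U+V}(U-V)=\frac{4UV}{U+V}.$$

*Case $U\le V$.* Rescale so that $\mathbf E[Z]=T+V=1$. We establish the two inequalities

$$\mathbf E[wG]\ge UT,\qquad\mathbf E[w]\le U+\tfrac13 .\tag{13}$$

Let $I_0$ be the modified Bessel function and put $\ell(z)=\log I_0(2\sqrt{Tz}/V)$. The product formula $I_0(x)=\prod_r(1+x^2/j_r^2)$, where the $j_r$ are the positive zeros of $J_0$, shows that $\ell$ is concave. In polar coordinates, the density of $Z$ is proportional to $\exp\{-z/V+\ell(z)\}$, and

$$\mathbf E[G\mid Z]=VZ\ell'(Z).$$

Both $w$ and $\ell'$ are nonincreasing. Chebyshev's association inequality, under the probability measure $Z\,d\mathsf P$, gives the first part of (13).

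The density of $Z$ is log-concave, so its survival function is log-concave too. Hence $Z=\psi(X)$, where $X$ is standard exponential and $\psi$ is increasing and concave with $\psi(0)=0$. In particular $\psi(x)/x$ is nonincreasing.

Put $g=w\circ\psi$. Then $g$ is nonincreasing, and

$$xg(x)=\frac x{\psi(x)}\,\psi(x)w(\psi(x))$$

is nondecreasing. The association inequality under $X\,d\mathsf P$ gives $U=\mathbf E[g(X)\psi(X)]\ge\mathbf E[g(X)X]$.

Let $c=g(1)\in[0,1]$. We have $g(x)\le\min(1,c/x)$ for $x<1$ and $g(x)\ge c/x$ for $x>1$. Therefore

$$\mathbf E[w]-U\le\int_0^\infty\min(1,c/x)(1-x)e^{-x}dx=cE_1(c),\qquad E_1(c)=\int_c^\infty\frac{e^{-x}}x\,dx .$$

At a maximizer $c_*$ of $cE_1(c)$ on $(0,\infty)$, we have $E_1(c_*)=e^{-c_*}$. The inequality $e^cE_1(c)<\log(1+1/c)$ (Abramowitz & Stegun, 1964, formula 5.1.20) gives $c_*<1/(e-1)<0.6$. The maximum is thus $c_*e^{-c_*}<0.6e^{-0.6}<\frac13$. This proves (13).

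Now expand (12). Using (13) and $\mathbf E[w^2Z]\ge U^2$,

$$\begin{aligned}J&=3U-\mathbf E[w^2Z]+3T\,\mathbf E[w]-T-4\,\mathbf E[wG]\\&\le3U-U^2-TU\\&=U(2+V-U).\end{aligned}$$

Finally, $U\le V\le1$ implies

$$(2+V-U)(U+V)=2(U+V)+(V-U)(U+V)\le4V .$$

This proves (8).

**Theorem 8.** Fix $m\in\mathcal F$. Inequality (10) implies

$$2\sum_{k=1}^N\|w_kP_kY-P_km\|^2\le\sum_{k=1}^N\Big\{3w_k\|P_ke\|^2-\|w_kP_kY-P_km\|^2\Big\}.$$

The vectors $P_ke$ are independent. For $k\ge1$, each is an isotropic Gaussian vector in a plane.

If $V_k=0$, the $k$th term on the right is nonpositive. If $V_k>0$, condition on all $P_je$ with $j\ne k$. By Lemma 5(ii), $w_k$ is then a function of $Z_k$ that satisfies the hypotheses of Lemma 7. Apply that lemma, and remove the conditioning using the concavity of $u\mapsto uV_k/(u+V_k)$. With $U_k=\mathbf E[w_kZ_k]$, we obtain

$$\mathbf E\|\hat m-m\|^2\le V_0+2\sum_{k=1}^N\frac{U_kV_k}{U_k+V_k}.$$

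The random vector $(w_kZ_k)_k$ lies in the compact convex set $\mathcal U$, so its mean $(U_k)_k$ does too. Both assertions now follow from Lemma 3.

## Appendix E. Proofs of Theorem 10 and Corollary 11

Let $e^0\sim N(0,I)$ be independent of all other variables. Constants $C$ below do not depend on $n$ or $\eta$.

**Part (i).** Fix a small $\eta>0$ and put

$$Q=(L'/L)^2,\qquad K=\lfloor\eta n^{1/(2s+1)}\rfloor,\qquad\beta=L^2/a_K^2\sim L^2(2\pi\eta)^{-2s}r_n .$$

Let $\zeta$ be a centered Gaussian vector whose components $P_k\zeta$, for $(1-\eta)K<k\le K$, are independent and isotropic with equal variances. Let its other components vanish, and normalize so that $\mathbf E\|\zeta\|^2=(1-\eta)Q\beta$.

The number of active frequencies tends to infinity, so $\|\zeta\|^2/\beta\to(1-\eta)Q$ in mean square. Since the $a_k$ increase, the event $\Omega_n=\{\zeta\in\mathcal F(L')\}$ has probability tending to one.

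Take $\mathsf P_n$ to be the law of $e^0+\zeta$. Its covariance is circulant. Its eigenvalues lie between 1 and $1+Cn\beta/(\eta K)$, which is bounded in $n$.

The data $Y=\zeta+e^0$ have two interpretations. They arise from $m=0$ under $\mathsf P_n$. Conditionally on $\zeta$, they also arise from $m=\zeta$ in white noise. By the hypothesis on $\tilde m_n$,

$$\begin{aligned}R(\tilde m_n,\mathsf P_n)^{1/2}&\ge\big(\mathbf E[\|\zeta\|^21_{\Omega_n}]\big)^{1/2}-\big(\mathbf E[\|\tilde m_n-\zeta\|^21_{\Omega_n}]\big)^{1/2}\\&\ge\beta^{1/2}\big\{\sqrt{(1-\eta)Q}-C\eta^s-o(1)\big\}.\end{aligned}$$

For the oracle, use $p_k=(1-xa_k/a_K)_+$ with $x=Q/(1+Q)$. Its squared bias on $\mathcal F(L)$ is at most $x^2\beta$. At most $CK$ weights are nonzero, so $e^0$ contributes at most $CK/n$ to its variance. Hence

$$R_{\rm lin}(\Sigma_n)\le\beta\big\{x^2+Q\big(1-x(1-\eta)^s\big)^2+C\eta^{2s+1}+o(1)\big\}.$$

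As $\eta\downarrow0$, the expression in braces, without the $o(1)$ term, tends to $Q/(1+Q)$. The lower bound on the ratio therefore tends to $1+Q$.

**Part (ii).** Let $m_0=c\cos(2\pi x)$ and $m_1=c\sin(2\pi x)$, with $\|m_0\|^2=\beta=L^2/a_1^2$. Then $\beta$ is bounded away from zero.

Let $\zeta_0$ equal $-2$ with probability $1-\eta$, and $2(1-\eta)/\eta$ otherwise. Let $\zeta_1$ be independent of $\zeta_0$, symmetric, of the same variance, and zero with probability $1-\eta$. The errors

$$e=e^0+\zeta_0m_0+\zeta_1m_1$$

have mean zero and circulant covariance. The smoother $P_0$ gives $R_{\rm lin}\le\beta+1/n$.

Take $m=m_0$. On an event of probability $(1-\eta)^2$ that is independent of $e^0$, the data equal $-m_0+e^0$. On that event the conditional mean squared distance from $\tilde m_n$ to $-m_0$ is $O(r_n)$. Thus

$$R(\tilde m_n,\mathsf P_n)\ge(1-\eta)^2\big(2\sqrt\beta-o(1)\big)^2 .$$

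Choosing $\eta$ small proves the claim.

**Corollary 11.** The upper bounds are Theorems 6 and 8. Truncation at frequency $\lfloor n^{1/(2s+1)}\rfloor$ shows that $R_{\rm lin}(I)=O(r_n)$. Estimators that come within $1/n$ of either infimum therefore satisfy the hypothesis of Theorem 10 with $L'=L$. That theorem gives the lower limits.

## Appendix F. Proof of Theorem 12

Write $\gamma_k=\int_{[0,\pi]}\cos(k\lambda)\,dF(\lambda)$, where $F(\lambda)$ is the spectral mass of $[0,\lambda]$. Put $F(\lambda)=\sigma^2$ for $\lambda\ge\pi$. With $\varphi_\lambda=(e^{\mathrm ij\lambda})_{j=1}^n$, every real matrix $S$ satisfies

$$\mathbf E\|Se\|^2=\int\|S\varphi_\lambda\|^2dF(\lambda).$$

Define

$$q(t)=(1-t^2)_+,\qquad\Gamma(h)=\int q(nh\lambda)^2dF(\lambda),\qquad\Phi_n=\min_{h\ge0}\{L^2h^4+\Gamma(h)\}.$$

*Step 1: consequences of the assumptions.* Under (C2), $F(\lambda)/\lambda$ is nonincreasing. The same is true under (C1), as follows.

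At continuity points in $(0,\pi)$,

$$\pi F(\lambda)=\gamma_0\lambda+2\sum_{k\ge1}\gamma_k\frac{\sin k\lambda}k .$$

Askey & Steinig (1976) proved that $\sum_{k\le j}\sin(k\lambda)/\{k\sin(\lambda/2)\}$ decreases on $(0,\pi)$ for every $j$. It vanishes at $\pi$, so $\lambda^{-1}\sum_{k\le j}\sin(k\lambda)/k$ is positive and decreasing. The limit of $\gamma_k$ is the spectral mass at zero, so all $\gamma_k\ge0$. Summation by parts now shows that $F(\lambda)/\lambda$ is nonincreasing on $(0,\pi)$ and at least $\gamma_0/\pi$ there, which proves the claim.

Under (C3), $F(\lambda)\sim c'\lambda^\delta$ at zero. Hence, in all three cases,

$$F(t\lambda)\le CtF(\lambda)\qquad(t\ge1,\ \lambda>0),\tag{14}$$

with $C$ independent of $n$. Integration by parts gives $\Gamma(h)=\int_0^1F(t/(nh))\,d\{-q(t)^2\}$. Therefore, if $nh\to\infty$ and $0<c<1$ is fixed,

$$\Gamma(ch)\le(1+o(1))\,\Gamma(h)/c .\tag{15}$$

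Also,

$$\tfrac9{16}F\big(1/(2nh)\big)\le\Gamma(h)\le F\big(1/(nh)\big).\tag{16}$$

The variance of the sample mean is at least $\cos^2(1/2)F(1/n)$, so (14) and (16) give $\Phi_n\to0$. By (14), $F(\lambda)\ge C^{-1}\sigma^2\min(1,\lambda/\pi)$, so $\Phi_n$ is at least a constant times $n^{-4/5}$. Replace a minimizer by its maximum with $n^{-1/2}$. Since $\Gamma$ is nonincreasing, we obtain $h_n$ with

$$h_n\to0,\qquad nh_n\to\infty,\qquad L^2h_n^4+\Gamma(h_n)=(1+o(1))\Phi_n .\tag{17}$$

*Step 2: a lower bound for all linear estimators.* Suppose that $B(S)=Lh^2<\infty$. By homogeneity,

$$\|(I-S)f\|\le h^2\Big(\int_0^1|f''|^2\Big)^{1/2}$$

for real $f$, and hence for complex $f$. Taking $f(x)=e^{\mathrm in\lambda x}$ gives $\|S\varphi_\lambda\|\ge q(nh\lambda)$. Consequently $R_{\rm lin}(\Sigma_n)\ge\Phi_n$.

*Step 3: a spectral smoother attains this bound asymptotically.* Let $S_h=(I-h^2A)_+$, so that $B(S_h)\le Lh^2$. We show that, if $h\to0$ and $nh\to\infty$,

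$$\mathbf E\|S_he\|^2=(1+o(1))\Gamma(h).\tag{18}$$

Write $t=nh\lambda$, and first suppose that $t\le M$ for a fixed $M$. Let $\chi$ be smooth and compactly supported in $(0,1)$, and put

$$\phi_j=\chi(j/n)e^{\mathrm ij\lambda},\qquad f_j=(\phi_{j-1}+4\phi_j+\phi_{j+1})/6 .$$

For large $n$ we have $Df=HD\phi$, so (3) gives $A^2f=n^4D^TD\phi$. By the product rule for differences,

$$(D^TD\phi)_j=\big(2\sin(\lambda/2)\big)^4\phi_j+O\Big(\sum_{r=1}^4n^{-r}\lambda^{4-r}\Big).$$

It follows that $\|f-\phi\|\to0$ and $\|(h^4A^2-t^4)f\|\to0$, uniformly in $t\le M$. The function $x\mapsto(1-\sqrt x)_+$ is bounded and uniformly continuous, so the spectral theorem gives $\|(S_h-q(t))f\|\to0$. Since $\int_0^1(1-\chi)^2$ can be made arbitrarily small,

$$\sup_{t\le M}\big|\,\|S_h\varphi_\lambda\|-q(t)\big|\to0 .\tag{19}$$

For large $t$, take $f=S_hy$ with $\|y\|=1$. Then $\|f\|\le1$ and $\|Af\|\le h^{-2}$. Since $H\preceq I$, the forward differences satisfy

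$$\sum_j|f_j|\le n,\qquad\sum_j|\Delta^2f_j|\le n(nh)^{-2}.$$

Split the indices into consecutive blocks that share endpoints and have between $b=\lfloor nh\rfloor$ and $2b$ steps. In each block, choose the point of smallest $|f_j|$ in the first third and in the last third. The average of $\Delta f_j$ between these points is at most $Cb^{-2}\sum|f_j|$ in modulus. Every $\Delta f_j$ in the block differs from that average by at most $\sum|\Delta^2f_j|$, where both sums run over the block. Adding over the blocks gives

$$\sum_j|\Delta f_j|\le Cb^{-1}\sum_j|f_j|+Cb\sum_j|\Delta^2f_j|\le C/h .$$

Hence also $\max_j|f_j|\le C/h$. Summation by parts gives $|n^{-1}\sum_jf_je^{-\mathrm ij\lambda}|\le C/t$. As $S_h$ is symmetric,

$$\|S_h\varphi_\lambda\|\le C/t .\tag{20}$$

By (14), (16) and (19), the frequencies with $t\le M$ contribute $(1+o(1))\Gamma(h)$ for each fixed $M\ge1$. By (20), the others contribute at most

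$$C\sum_{j\ge0}(2^jM)^{-2}F\big(2^{j+1}M/(nh)\big)\le C\,\Gamma(h)/M .$$

Letting $M\to\infty$ proves (18).

*Step 4: conclusion.* The first inequality in (11) and $(a+b)^2\le\frac65a^2+6b^2$ give, for every spectral $S$,

$$R(\hat m,\mathsf P_n)\le\tfrac65\,\mathbf E\|Se\|^2+\tfrac{36}5B(S)^2 .$$

Take $S=S_{0.7h_n}$. By (15) and (18),

$$R(\hat m,\mathsf P_n)\le(1+o(1))\tfrac{12}7\,\Gamma(h_n)+\tfrac{36}5(0.7)^4L^2h_n^4 .$$

Both coefficients are smaller than $7/4$. Step 2 and (17) complete the proof.

## References

M. Abramowitz and I.A. Stegun. *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

N.S. Altman. Kernel smoothing of data with correlated errors. *J. Amer. Statist. Assoc.*, 85:749–759, 1990.

R. Askey and J. Steinig. A monotonic trigonometric sum. *Amer. J. Math.*, 98:357–365, 1976.

A.B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.*, 24:181–182, 1984.

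E. Caron, J. Dedecker and B. Michel. Gaussian linear model selection in a dependent context. *Electron. J. Stat.*, 15:4823–4867, 2021.

E. Caron Parte, J. Dedecker and B. Michel. Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231, 2026.

C.K. Chu and J.S. Marron. Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.*, 19:1906–1918, 1991.

K. De Brabanter, F. Cao, I. Gijbels and J. Opsomer. Local polynomial regression with correlated errors in random design and unknown correlation structure. *Biometrika*, 105:681–690, 2018.

K. De Brabanter, J. De Brabanter, J.A.K. Suykens and B. De Moor. Kernel regression in the presence of correlated errors. *J. Mach. Learn. Res.*, 12:1955–1976, 2011.

D.L. Donoho, R.C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 18:1416–1437, 1990.

S. Efromovich and M.S. Pinsker. A learning algorithm for nonparametric filtering. *Autom. Remote Control*, 45:1434–1440, 1984.

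Y.C. Eldar and N. Merhav. Minimax MSE-ratio estimation with signal covariance uncertainties. *IEEE Trans. Signal Process.*, 53:1335–1347, 2005.

P.J. Green and B.W. Silverman. *Nonparametric Regression and Generalized Linear Models*. Chapman & Hall, 1994.

P. Hall and J.D. Hart. Nonparametric regression with long-range dependence. *Stochastic Process. Appl.*, 36:339–351, 1990.

P. Hall, S.N. Lahiri and J. Polzehl. On bandwidth choice in nonparametric regression with both short- and long-range dependent errors. *Ann. Statist.*, 23:1921–1936, 1995.

J.D. Hart. Kernel regression estimation with time series errors. *J. Roy. Statist. Soc. B*, 53:173–187, 1991.

V.K. Ivanov. On linear problems which are not well-posed. *Dokl. Akad. Nauk SSSR*, 145:270–272, 1962.

I.M. Johnstone and B.W. Silverman. Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc. B*, 59:319–351, 1997.

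S.A. Kassam and H.V. Poor. Robust techniques for signal processing: a survey. *Proc. IEEE*, 73:433–481, 1985.

T.Y. Kim, B.U. Park, M.S. Moon and C. Kim. Using bimodal kernel for inference in nonparametric regression with correlated errors. *J. Multivariate Anal.*, 100:1487–1497, 2009.

T. Krivobokova, P. Serra, F. Rosales and K. Klockmann. Adaptive non-parametric estimation of mean and autocovariance in regression with dependent errors. arXiv:1812.06948, 2018.

S. Liu and X. Kong. Nonparametric regression and error covariance function estimation: beyond short-range dependence. arXiv:2504.19071, 2025.

J. Opsomer, Y. Wang and Y. Yang. Nonparametric regression with correlated errors. *Statist. Sci.*, 16:134–153, 2001.

M.S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16:120–133, 1980.

J. Rice. Bandwidth choice for nonparametric regression. *Ann. Statist.*, 12:1215–1230, 1984.

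P. Speckman. Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.*, 13:970–983, 1985.

J.A.K. Suykens, T. Van Gestel, J. De Brabanter, B. De Moor and J. Vandewalle. *Least Squares Support Vector Machines*. World Scientific, 2002.
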